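# On optimal finite-sample inequalities for adaptability in multi-source domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** Domain adaptation is guaranteed to succeed only when some hypothesis performs well on all domains at once. Redko, Habrard and Sebban (2019) expressed the error $\lambda$ of the best such hypothesis as a Wasserstein barycenter cost. For $K$ domains in $\mathbb R^d$ with $n$ observations each, they bounded $\lambda$ by its empirical value plus a remainder of order $n^{-1/d}$. In this paper, we study how tight any data-dependent upper bound on $\lambda$ can be. The remainder can be lowered to $(Kn)^{-1/2}$ without regularity assumptions, but the empirical value itself may exceed $\lambda$ by $n^{-2/d}$ for every $K$. We construct a bound that passes this barrier. It is valid for all domains, and its excess at $\lambda=0$ is of order $K^{-2/d}n^{-3/d}+K^{-1/4}n^{-1/2}$. This order is optimal in every dimension, apart from a logarithmic loss when $d=8$. For $d\ge7$, we determine the optimal excess at every level of $\lambda$ up to logarithmic factors, and our bound attains it at all levels simultaneously.

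**Keywords** Domain adaptation · Wasserstein barycenter · Learning theory

## 1 Introduction

Generalization bounds in domain adaptation (DA) control the target risk by three quantities: the source risk, a divergence between the domains, and the error $\lambda$ of the ideal joint hypothesis (Ben-David et al. 2010). Such a bound is informative only if $\lambda$ is small, so one would like to verify this from data. Redko et al. (2019) addressed the question for multiple sources. They treated normalized labeling functions as probability measures, which turns $\lambda$ into the value of a Wasserstein barycenter problem. Their main inequality in $\mathbb R^d$ requires an entropic penalty and strictly log-concave barycenters. Its remainder is of order $n^{-1/d}$ and does not decrease when sources of the same size are added.

Transport costs are now better understood. For $d\ge5$, the empirical quadratic cost converges at the rate $n^{-2/d}$ (Chizat et al. 2020), and this rate carries over to barycenter costs. For two measures, it is minimax up to logarithms (Niles-Weed and Rigollet 2022; Manole and Niles-Weed 2024). Kato and Wang (2026) refined this picture for distances bounded from below. Other results on barycenter costs rely on sparse supports (Portales et al. 2025) or smooth densities (Li et al. 2026). For general domains, none of these results can certify that $\lambda$ is below $n^{-2/d}$, however many sources are available.

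The closest ideas come from distribution testing. Do Ba et al. (2011) used nested grids to test the equality of two measures in the earth mover's distance, with a separation of about $n^{-3/(2d)}$ in high dimension. On finite sets, Levi et al. (2013) and Diakonikolas and Kane (2016) tested the equality of many distributions, and Canonne et al. (2022) found the cost of tolerating a small discrepancy in total variation. To the best of our knowledge, neither the effect of many domains nor that of a small positive discrepancy has been determined for the Wasserstein problem.

In this paper, we determine both. Our contributions are the following: (1) we construct an upper confidence bound on $\lambda$ whose expected excess, for $d\ge7$ and $t=\min\{\lambda,n^{-2/d}\}$, is at most of order

$$K^{-2/d}n^{-3/d}+K^{-1/4}n^{-1/2}+\big(t\,n^{2/d-1}\big)^{2/d}+\Big(\frac t{Kn}\Big)^{2/(d+2)},$$

with an extra factor $\log(2K)$ when $d=8$; (2) we prove that all four terms are necessary, the first two up to constants and the last two up to logarithms. For $d\le6$, we obtain the optimal order at $\lambda=0$, but not the optimal dependence on $\lambda>0$.

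The paper proceeds as follows. Sect. 2 presents the setting. Sect. 3 examines inequalities based on the empirical value of $\lambda$. Sect. 4 constructs and analyzes the new bound, Sect. 5 proves the lower bounds, and Sect. 6 lists open questions.

## 2 Preliminary knowledge

In this section, we define the adaptability term and recall the facts on optimal transport that we need.

### 2.1 Domain adaptation

Let $\Omega=[0,1]^d$; other bounded instance spaces reduce to this one by scaling. We consider $N\ge1$ source domains and one target domain, with normalized labeling functions $f_1,\dots,f_{N+1}\in\mathcal P(\Omega)$. From domain $i$ we observe $n_i$ points with law $f_i$. All observations are independent, and $\hat f_i$ denotes the $i$th empirical measure. This is the sampling model required by the bound of Fournier and Guillin (2015), on which the analysis of Redko et al. rests.

**Definition 1** (Redko et al. 2019) For positive weights $\alpha_i$ with sum one, the adaptability term and its empirical value are

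$$\lambda_{\boldsymbol\alpha}=\min_h\sum_i\alpha_iW_2^2(h,f_i),\qquad \hat\lambda_{\boldsymbol\alpha}=\min_h\sum_i\alpha_iW_2^2(h,\hat f_i),$$

where $h$ ranges over probability measures.

For uniform weights, an entropic penalty $\gamma$ and strictly log-concave barycenters, Theorem 5 of Redko et al. (2019) reads

$$\lambda_{\boldsymbol\alpha}\le\hat\lambda_{\boldsymbol\alpha}+\sqrt2\,\delta(\Omega)\sqrt{\frac{2\varsigma}{\gamma(N+1)}\sum_iM_q^{2/q}(f_i)\Big(n_i^{-2/d}+n_i^{-(q-2)/q}\Big)}.\tag{1}$$

Here $\delta(\Omega)=\sup_{x\in\Omega}|x|$, $M_q$ is the $q$th moment and $\varsigma$ is a constant.

Throughout, we set

$$n=\min_in_i,\qquad K=1/\max_i\alpha_i,$$

so that $K=N+1$ in the setting of (1). A bar denotes the $\boldsymbol\alpha$-average over domains, as in $\bar f=\sum_i\alpha_if_i$, and $\mathrm{Var}_\alpha$ is the corresponding variance. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d$ and on the confidence parameter $\eta$ introduced below.

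### 2.2 Optimal transport and barycenters

Recall that $W_2^2(f,g)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $f$ and $g$. It is jointly convex in $(f,g)$. Barycenters are supported in the convex hull of the supports of the $f_i$. Moreover, $\lambda_{\boldsymbol\alpha}$ is the minimum of $\frac12\sum_{i,j}\alpha_i\alpha_j\mathbb E|X_i-X_j|^2$ over joint couplings of all the $f_i$ (Agueh and Carlier 2011). Consequently,

$$\lambda_{\boldsymbol\alpha}\le\sum_i\alpha_iW_2^2(f_i,\bar f)\le\sum_{i,j}\alpha_i\alpha_jW_2^2(f_i,f_j)\le2\lambda_{\boldsymbol\alpha}.\tag{2}$$

We also use the following result.

**Theorem 1** (Chizat et al. 2020, Theorem 2) *Let $d\ge5$, and let $\hat f,\hat g$ be the empirical measures of independent $n$-samples from $f,g\in\mathcal P(\Omega)$. Then $\mathbb E|W_2^2(\hat f,\hat g)-W_2^2(f,g)|\lesssim n^{-2/d}$.*

Let $h^*$ be a barycenter of the $f_i$. Then $\hat\lambda_{\boldsymbol\alpha}\le\sum_i\alpha_iW_2^2(h^*,\hat f_i)$. By convexity, $W_2^2(h^*,\hat f_i)\le\mathbb E[W_2^2(\hat h,\hat f_i)\mid\hat f_i]$, where $\hat h$ is an independent empirical measure of $h^*$ of size $n_i$. Theorem 1 therefore gives

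$$\mathbb E(\hat\lambda_{\boldsymbol\alpha}-\lambda_{\boldsymbol\alpha})_+\lesssim n^{-2/d}\qquad(d\ge5).\tag{3}$$

## 3 Certificates for the ideal joint error

The right-hand side of (1) is random, so we read inequalities of this kind as confidence statements.

**Definition 2** A *certificate of level $\eta\in(0,1)$* is a possibly randomized function $U$ of the samples such that $\mathbb P(\lambda_{\boldsymbol\alpha}\le U)\ge1-\eta$ for all $f_1,\dots,f_{N+1}\in\mathcal P(\Omega)$. Its *excess* is $\mathbb E(U-\lambda_{\boldsymbol\alpha})_+$.

A first improvement of (1) follows from convexity and the bounded-differences argument that is standard for two measures (see Chizat et al. 2020).

**Theorem 2** *If the $f_i$ are supported in a compact convex set of diameter $D$, then with probability at least $1-\eta$,*

$$\lambda_{\boldsymbol\alpha}\le\hat\lambda_{\boldsymbol\alpha}+D^2\sqrt{\frac{\log(1/\eta)}2\sum_i\frac{\alpha_i^2}{n_i}}.$$

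*Proof* The barycenter cost is convex and weakly continuous in $(f_i)_i$, so Jensen's inequality gives $\mathbb E\hat\lambda_{\boldsymbol\alpha}\ge\lambda_{\boldsymbol\alpha}$. Moving one observation of domain $i$ changes $W_2^2(h,\hat f_i)$ by at most $D^2/n_i$, for every $h$ supported in the set. It thus changes $\hat\lambda_{\boldsymbol\alpha}$ by at most $\alpha_iD^2/n_i$. McDiarmid's inequality concludes the proof. □

This remainder is of order at most $(Kn)^{-1/2}$, and it needs neither a penalty nor log-concavity. The excess, however, remains large.

To see this, take uniform weights, $n_i=n$, and every $f_i$ uniform on $\Omega$, so that $\lambda_{\boldsymbol\alpha}=0$. A point of one sample is, with probability at least $1/2$, at distance at least $cn^{-1/d}$ from all the points of another given sample. By (2), $\mathbb E\hat\lambda_{\boldsymbol\alpha}\gtrsim n^{-2/d}$. Hence every certificate that adds a nonnegative remainder to $\hat\lambda_{\boldsymbol\alpha}$ has excess $\gtrsim n^{-2/d}$ in this example, whatever the value of $K$. Going further requires a different statistic.

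## 4 Analysis of $\lambda_{\boldsymbol\alpha}$

We first decompose $\lambda_{\boldsymbol\alpha}$ over scales, then estimate each scale by pooling the domains, and finally combine the estimates. In this section, $n\ge3$ and $d\ge5$. Smaller dimensions are covered by viewing $\Omega$ as a face of $[0,1]^5$.

### 4.1 Decomposition over scales

Histogram cells are too sensitive to small displacements for our purpose, so we round points smoothly. Let $\beta$ be the quadratic B-spline, that is, the density of a sum of three independent uniform variables on $[0,1]$. It satisfies

$$\sum_{j\in\mathbb Z}\beta(x-j)=1,\qquad\beta(x)=\frac14\sum_{j=0}^3\binom3j\beta(2x-j).\tag{4}$$

Since $\beta\ge0$ and $\beta'$ is Lipschitz, $\sqrt\beta$ is Lipschitz.

For $k\ge0$ and $z\in2^{-k}\mathbb Z^d$, put $\chi_z(x)=\prod_l\beta(2^k(x_l-z_l))$. Let $\Gamma_k\subset[-2,1]^d$ be the set of $z$ for which $\chi_z$ does not vanish identically on $\Omega$. We use the following properties:

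- $|\Gamma_k|\le3^d2^{kd}$, and at most $3^d$ of the $\chi_z$ are nonzero at any point;
- $\chi_z$ and $\sqrt{\chi_z}$ are $C2^k$-Lipschitz;
- $\chi_z(x)>0$ implies $|x-z|\le a2^{-k}$, where $a=3\sqrt d$.

To *round $x$ at level $k$* is to replace it by $z$ with probability $\chi_z(x)$. We write $T_kf$ for the law of a rounded draw from $f$. At level $-1$, every point is rounded to $0$.

In (4), the coefficients with even $j$ sum to one, and so do those with odd $j$. Hence rounding at level $k-1$ is obtained from rounding at level $k$ by a fixed Markov kernel. For any $J$, we thus have a Markov chain $X\to X^J\to\dots\to X^{-1}$ in which $X^k$ is a rounding of $X$ at level $k$.

The next lemma adapts the dyadic coupling of Dereich et al. (2013) to this chain.

**Lemma 1** *Let $f,g\in\mathcal P(\Omega)$ and $-1\le j\le J$. Then:*

1. $W_2^2(f,g)\lesssim W_2^2(T_jf,T_jg)+\sum_{k=j+1}^J4^{-k}\|T_kf-T_kg\|_1+4^{-J}$;
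2. $W_2^2(T_jf,T_jg)\lesssim W_2^2(f,g)+2^{-j}W_2(f,g)$;
3. *the empirical measure $\hat\nu$ of at least $n$ independent draws from $T_jf$ satisfies* $\mathbb EW_2^2(\hat\nu,T_jf)\lesssim n^{-1/2}2^{j(d/2-2)}$.

*Proof* For the first claim, we couple the chains started from $X\sim f$ and $Y\sim g$ in reverse order. Couple $X^j$ and $Y^j$ optimally. For $k=j+1,\dots,J$, draw $X^k$ given $X^{k-1}$ and $Y^k$ given $Y^{k-1}$, using a maximal coupling when $X^{k-1}=Y^{k-1}$. Finally, draw $X$ given $X^J$ and $Y$ given $Y^J$.

Let $P_z=\mathbb P(X^k\in\cdot\,,X^{k-1}=z)$, define $Q_z$ likewise for $Y$, and denote their masses by $p_z,q_z$. Then

$$\begin{aligned}\mathbb P(X^{k-1}=Y^{k-1},X^k\ne Y^k)&\le\sum_z\frac{\min(p_z,q_z)}2\Big\|\frac{P_z}{p_z}-\frac{Q_z}{q_z}\Big\|_1\\&\le\sum_z\|P_z-Q_z\|_1=\|T_kf-T_kg\|_1.\end{aligned}$$

The equality holds because both chains use the same forward kernel. On this event, $|X-Y|\lesssim2^{-k}$. If $X^J=Y^J$, then $|X-Y|\lesssim2^{-J}$. If $X^j\ne Y^j$, then $|X^j-Y^j|\ge2^{-j}$, so $|X-Y|\lesssim|X^j-Y^j|$. These cases are exhaustive, which proves the claim.

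For the second claim, couple $X,Y$ optimally and their roundings maximally. The roundings differ with conditional probability $\lesssim\min(1,2^j|X-Y|)$, and their distance is at most $|X-Y|+2a2^{-j}$.

For the third claim, apply the first construction, from level $-1$ to level $j$, to the chains started at level $j$ from $\hat\nu$ and $T_jf$. Agreement at level $j$ now costs nothing. The expected $\ell_1$ distance at level $k$ is at most $\sum_z\sqrt{T_kf(z)/n}\lesssim2^{kd/2}n^{-1/2}$. Summing against $4^{-k}$ over $k\le j$ gives the result. □

Let $\lambda^{(j)}$ be the barycenter cost of $(T_jf_i)_i$, and let $\tau_k=\sum_i\alpha_i\|T_kf_i-T_k\bar f\|_1$. Applying Lemma 1 to the pairs $(f_i,\bar f)$ and using (2), we obtain

$$\lambda_{\boldsymbol\alpha}\lesssim\lambda^{(j)}+\sum_{k=j+1}^J4^{-k}\tau_k+4^{-J},\qquad\lambda^{(j)}\lesssim\lambda_{\boldsymbol\alpha}+2^{-j}\sqrt{\lambda_{\boldsymbol\alpha}}.\tag{5}$$

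### 4.2 Estimation at one scale

Fix $k\ge0$, and write $\ell=2^{-k}$, $m=2^{kd}$, $\rho=n^{-1/d}$ and $p_{iz}=T_kf_i(z)$. From each sample, take three disjoint blocks of size $n_0=\lfloor n/3\rfloor$.

Let $\hat g$ be the $\boldsymbol\alpha$-average of the empirical measures of the first blocks. For $0\le\varphi\le1$, Chebyshev's inequality gives

$$\mathbb P\Big(\int\varphi\,d\hat g<\frac12\int\varphi\,d\bar f\Big)\le\frac4{Kn_0\int\varphi\,d\bar f}.\tag{6}$$

With $r_z(x)=\max(|x-z|,\ell)$, define for $z\in\Gamma_k$

$$w_z=\frac1m+\int\chi_z\,d\hat g+\frac{\rho^{2-d}}m\int\frac{\mathbf 1\{r_z\le\rho\}}{r_z^2}\,d\hat g,\qquad\omega_z=1+\frac1{n_0w_z}.$$

The first two terms of $w_z$ are a form of the flattening of Diakonikolas and Kane (2016). The third is specific to transport. It discounts a grid point when pooled mass lies nearby, since that mass can be moved there cheaply.

Summation over dyadic shells gives $\sum_z\mathbf 1\{r_z\le\rho\}r_z^{-2}\lesssim m\rho^{d-2}$; the sum is empty when $\ell>\rho$. Together with (6) and $w_z\ge1/m$, this yields

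$$\sum_zw_z\lesssim1,\qquad\mathbb E\frac{\bar p_z}{w_z}\lesssim1+\frac m{Kn},\qquad\mathbb E\frac{\bar p_z^2}{w_z^2}\lesssim1+\frac{m^2\bar p_z}{Kn}.\tag{7}$$

Round the points of the second and third blocks independently at level $k$, and let $A_{iz}$ and $A'_{iz}$ be the resulting counts. We apply a square-root transform in the spirit of Anscombe (1948), setting $u_{iz}=\sqrt{A_{iz}+1}$ and $u'_{iz}=\sqrt{A'_{iz}+1}$. Our statistic is

$$Z=\frac1{n_0}\sum_z\omega_z\sum_i\alpha_i(u_{iz}-\bar u_z)(u'_{iz}-\bar u'_z),\qquad\hat\tau_k=\sqrt{Z_+}.$$

**Lemma 2** *Let $\varepsilon_k=\big(m/(Kn^2)\big)^{1/4}+\big(m/(Kn^{3/2})\big)^{1/2}$. For a suitable constant $C$,*

$$\mathbb E(\tau_k-C\hat\tau_k)_+\lesssim\varepsilon_k,\tag{8}$$

$$\mathbb E\hat\tau_k\lesssim\varepsilon_k+\sqrt{\lambda_{\boldsymbol\alpha}}\Big(\frac1{\ell^2}+\frac m{Kn\ell^2}+m\rho^{d-2}\Big)^{1/2}.\tag{9}$$

*Proof* We write $\mathbb E'$, $\mathbb P'$ and $\mathrm{Var}'$ for quantities conditional on the first blocks.

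*Step 1: the conditional mean.* Let $F(p)=\mathbb E\sqrt{\mathrm{Bin}(n_0,p)+1}$ and $B\sim\mathrm{Bin}(n_0-1,p)$. Then

$$F'(p)=n_0\,\mathbb E\frac1{\sqrt{B+2}+\sqrt{B+1}},\qquad\mathbb E\frac1{B+1}\le\min\Big(1,\frac1{n_0p}\Big).\tag{10}$$

Jensen's inequality, used once for each direction, gives $F'(p)\asymp n_0(1+n_0p)^{-1/2}$. Integrating this relation, we find

$$S:=\mathbb E'Z=\frac1{n_0}\sum_z\omega_z\mathrm{Var}_\alpha F(p_{\cdot z})\asymp\sum_{i,j,z}\alpha_i\alpha_j\omega_z\frac{(p_{iz}-p_{jz})^2}{p_{iz}+p_{jz}+1/n_0}.$$

We have $\tau_k\le\sum_{i,j,z}\alpha_i\alpha_j|p_{iz}-p_{jz}|$. The Cauchy–Schwarz inequality and (7) then give

$$\tau_k^2\lesssim S\sum_z\frac{2\bar p_z+1/n_0}{\omega_z}\le S\Big(2+\sum_zw_z\Big)\lesssim S.\tag{11}$$

*Step 2: fluctuations.* Put $y_{iz}=\min(1,n_0p_{iz})$. Apply the Efron–Stein inequality to a linear combination of the $u_{iz}$, comparing it with its value when one observation is deleted. By (10), the covariance matrix $\Sigma$ of $u$ satisfies $\Sigma\preceq\mathrm{diag}(y_{iz})$.

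We can write $Z=u^\top Mu'$ with $0\preceq M\preceq\mathrm{diag}(\alpha_i\omega_z/n_0)$. For $\mu=\mathbb Eu$, we have $(M\mu)_{iz}=\alpha_i\omega_z(\mu_{iz}-\bar\mu_z)/n_0$. Let $x_{iz}=\alpha_i\omega_zy_{iz}/n_0$ and $V=\sum_{i,z}x_{iz}^2$. Since $u$ and $u'$ are independent copies,

$$\mathrm{Var}'Z=2\mu^\top M\Sigma M\mu+\mathrm{tr}(M\Sigma M\Sigma)\le2S\max_{i,z}x_{iz}+V\le2S\sqrt V+V.$$

Since $F'\gtrsim n_0$ on $[0,1/n_0]$, we have $\mathrm{Var}_\alpha y_{\cdot z}\lesssim\mathrm{Var}_\alpha F(p_{\cdot z})$. Also $\omega_z\le1+m/n_0$ and $\omega_z\bar y_z\le1+\bar p_z/w_z$. It follows that

$$V\le\frac1{Kn_0^2}\sum_z\omega_z^2\big(\mathrm{Var}_\alpha y_{\cdot z}+\bar y_z^2\big)\lesssim Sv+v^2,$$

where

$$v=\frac{n_0+m}{Kn_0^2}+\Big(\frac1{Kn_0^2}\sum_z\Big(1+\frac{\bar p_z}{w_z}\Big)^2\Big)^{1/2}.$$

By (7), $\mathbb Ev\lesssim\varepsilon_k^2$.

If $S\ge v$, then $\mathrm{Var}'Z\lesssim S^{3/2}v^{1/2}$, and Chebyshev's inequality gives $\mathbb P'(Z<S/4)\lesssim\sqrt{v/S}$. If $S<v$, then $\mathrm{Var}'Z\lesssim v^2$. In both cases,

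$$\mathbb E'(\sqrt S-2\hat\tau_k)_+\lesssim\sqrt v,\qquad\mathbb E'Z_+\lesssim S+v.$$

The first inequality and (11) prove (8). The second gives $\mathbb E\hat\tau_k\lesssim\varepsilon_k+\sqrt{\mathbb ES}$.

*Step 3: comparison of $S$ with the transport cost.* Let $\pi_i$ be an optimal coupling of $f_i$ and $\bar f$, and set

$$e_{iz}=\int\mathbf 1\{\chi_z(x)+\chi_z(y)>0\}\,|x-y|^2\,d\pi_i(x,y).$$

By (2), $\sum_{i,z}\alpha_ie_{iz}\lesssim\lambda_{\boldsymbol\alpha}$. Fix $(i,z)$, drop these indices, and put $\Delta=p-\bar p$. Terms with $\Delta=0$ can be ignored. The triangle inequality in $L^2(\pi_i)$, applied to $\sqrt{\chi_z(x)}$ and $\sqrt{\chi_z(y)}$, gives

$$\frac{\Delta^2}{p+\bar p}\le2(\sqrt p-\sqrt{\bar p})^2\lesssim\frac e{\ell^2}.\tag{12}$$

Bounding each variance in $S$ by the mean square around $F(\bar p_z)$, we get

$$S\lesssim\sum_{i,z}\alpha_i\Big(\frac{\Delta^2}{p+\bar p}+H\Big),\qquad H=\frac{\Delta^2}{w(1+n_0p)}.$$

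In view of (12), inequality (9) follows once we show that

$$\mathbb EH\lesssim e\Big(\frac1{\ell^2}+\frac m{Kn\ell^2}+m\rho^{d-2}\Big).\tag{13}$$

If $p\le2\bar p$, then $\Delta^2\lesssim\bar pe/\ell^2$ by (12), and (13) follows from (7).

Suppose now that $p>2\bar p$. Then $\Delta^2\le p^2$, and (12) gives $p\lesssim e/\ell^2$. The radius $r=a\ell+\sqrt{2e/p}$ therefore satisfies $pr^2\lesssim e$. The pairs $(x,y)$ with $\chi_z(x)>0$ have $\pi_i$-mass at least $p$. Among them, those with $|x-y|^2>2e/p$ have mass at most $p/2$. Hence the closed ball $\mathcal B$ with center $z$ and radius $r$ satisfies $\bar f(\mathcal B)\ge p/2$.

If $r>\rho$, then

$$H\le\frac{mp}{n_0}\lesssim\frac{me}{n\rho^2}=m\rho^{d-2}e.$$

If $r\le\rho$, then $w\ge\rho^{2-d}\hat g(\mathcal B)/(mr^2)$. By (6), we have $\hat g(\mathcal B)\ge p/4$ outside an event of probability at most $8/(Kn_0p)$, on which we use $1/w\le m$. Thus

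$$\mathbb EH\le p^2\Big(\frac{4mr^2\rho^{d-2}}p+\frac{8m}{Kn_0p}\Big)\lesssim m\rho^{d-2}e+\frac{me}{Kn\ell^2}.$$

This proves (13) in all cases. □

### 4.3 Finite-sample inequalities

We can now state our main result. Define

$$R_0=K^{-2/d}n^{-3/d}+K^{-1/4}n^{-1/2},\qquad R_1(t)=\big(t\,n^{2/d-1}\big)^{2/d}+\Big(\frac t{Kn}\Big)^{2/(d+2)}.$$

Let $\tilde R_0=R_0$ for $d\ne8$, and $\tilde R_0=R_0\log(2K)$ for $d=8$.

**Theorem 3** *Let $d\ge5$, $n\ge3$ and $\eta\in(0,1)$. There is a certificate $U$ of level $\eta$ which never exceeds the bound of Theorem 2 at level $\eta/3$ and has the following property. For all $f_1,\dots,f_{N+1}\in\mathcal P(\Omega)$, with $t=\min\{\lambda_{\boldsymbol\alpha},n^{-2/d}\}$,*

$$\mathbb E(U-\lambda_{\boldsymbol\alpha})_+\lesssim\tilde R_0+R_1(t)+\mathbf 1\{d\le6\}\sqrt t.$$

*Proof* *Step 1: the total noise.* Put $m_*=Kn^{3/2}$, and let $J_0$ be the least integer with $2^{J_0d}\ge m_*$. We claim that

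$$4^{-J_0}+\sum_{k=0}^{J_0}4^{-k}\varepsilon_k\lesssim\tilde R_0.\tag{14}$$

First, $4^{-J_0}\le m_*^{-2/d}\le R_0$.

The first part of $\varepsilon_k$ contributes $K^{-1/4}n^{-1/2}\sum_k2^{k(d/4-2)}$. This is $\lesssim K^{-1/4}n^{-1/2}$ for $d<8$, and $\lesssim n^{-1/8}m_*^{-2/d}$ for $d>8$. For $d=8$, it is $\lesssim K^{-1/4}n^{-1/2}\log(Kn)\lesssim K^{-1/4}n^{-3/8}\log(2K)$.

The second part contributes $m_*^{-1/2}\sum_k2^{k(d/2-2)}\lesssim m_*^{-2/d}$. This proves (14).

*Step 2: definition and validity.* Let $U^{\rm emp}$ be the bound of Theorem 2 at level $\eta/3$. For $j\ge0$, let $U_j$ be the bound that Theorem 2 gives for $\lambda^{(j)}$ from the samples rounded at level $j$, with error probability $\eta/(3(j+2)^2)$. Set $U_{-1}=0$ and

$$U'=C_*\Big[\tilde R_0+\min_{-1\le j\le J\le J_0}\Big(U_j+\sum_{k=j+1}^J4^{-k}\hat\tau_k+4^{-J}\Big)\Big],\qquad U=\min(U',U^{\rm emp}).$$

With probability at least $1-2\eta/3$, we have $\lambda_{\boldsymbol\alpha}\le U^{\rm emp}$ and $\lambda^{(j)}\le U_j$ for all $j$. By (8), (14) and Markov's inequality, with probability at least $1-\eta/3$,

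$$\sum_{k=0}^{J_0}4^{-k}(\tau_k-C\hat\tau_k)_+\lesssim\tilde R_0.$$

On the intersection of these events, (5) gives $\lambda_{\boldsymbol\alpha}\le U'$ for a sufficiently large constant $C_*=C_*(d,\eta)$. Hence $U$ is a certificate of level $\eta$.

*Step 3: the excess.* If $\lambda_{\boldsymbol\alpha}>n^{-2/d}$, then (3) bounds the excess of $U^{\rm emp}$ by $Cn^{-2/d}\le CR_1(t)$, and we are done. So assume that $\lambda_{\boldsymbol\alpha}=t\le n^{-2/d}$.

Let $J$ be the largest integer in $[-1,J_0]$ with $4^{-J}\ge R_1(t)$. It exists because $R_1(t)\le2$. Then $4^{-J}\lesssim R_0+R_1(t)$, and

$$\frac t{Kn}\le2^{-J(d+2)},\qquad t\rho^{d-2}\le2^{-Jd}.\tag{15}$$

For any $j\ge-1$, we obtain

$$\begin{aligned}\sum_{k=j+1}^J4^{-k}\mathbb E\hat\tau_k&\lesssim\tilde R_0+2^{-j}\sqrt t+2^{J(d/2-1)}\sqrt{\frac t{Kn}}+2^{J(d/2-2)}\sqrt{t\rho^{d-2}}\\&\lesssim\tilde R_0+2^{-j}\sqrt t+4^{-J}.\end{aligned}$$

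The first line uses (9) and (14), and the second uses (15). For $j\ge0$, the triangle inequality, the third claim of Lemma 1 and (5) give

$$\mathbb EU_j\lesssim t+2^{-j}\sqrt t+n^{-1/2}2^{j(d/2-2)}.$$

The last term also absorbs the confidence remainder in $U_j$, which is $\lesssim\sqrt{\log(j+2)/n}$.

Write $s=tn^{2/d}\le1$, so that $R_1(t)\ge n^{-2/d}s^{2/d}\ge t$. Taking the pair $(j,\max(j,J))$ in the minimum, we find for every $-1\le j\le J_0$

$$\mathbb EU'\lesssim\tilde R_0+R_1(t)+2^{-j}\sqrt t+\mathbf 1\{j\ge0\}\,n^{-1/2}2^{j(d/2-2)}.\tag{16}$$

For $d\le6$, the choice $j=-1$ proves the theorem. For $d\ge7$, we have $d^2-8d+8\ge0$, and we distinguish two cases.

If $t\le1/n$, take $j=-1$. Then

$$\sqrt t\le t^{2/d}n^{2/d-1/2}\le\big(tn^{2/d-1}\big)^{2/d}\le R_1(t).$$

If $t>1/n$, take $j\ge0$ with $2^j\le(tn)^{1/(d-2)}<2^{j+1}$. Since $2^{jd}\le n$, we have $j\le J_0$. The last two terms of (16) are then at most a constant times

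$$\sqrt t\,(tn)^{-1/(d-2)}=n^{-2/d}s^{\frac{d-4}{2(d-2)}}\le n^{-2/d}s^{2/d}\le R_1(t).$$

Since $(U-\lambda_{\boldsymbol\alpha})_+\le U'$, the proof is complete. □

The certificate $U$ needs no prior knowledge of $\lambda_{\boldsymbol\alpha}$, and its validity does not depend on the domains being close. The table compares the worst-case excess of the three inequalities at $\lambda_{\boldsymbol\alpha}=0$, for uniform weights, equal sample sizes and $d\ge9$.

| Inequality | Order of the excess |
|---|---|
| Redko et al. (2019), Eq. (1) | $n^{-1/d}$ |
| Theorem 2, the best of the form $\hat\lambda_{\boldsymbol\alpha}$ plus a nonnegative remainder | $n^{-2/d}$ |
| Theorem 3 | $K^{-2/d}n^{-3/d}$ |

There is a polynomial gain in $n$ even with a single source. There is also a polynomial gain in the number of sources: with only three observations per domain, the excess is $\lesssim K^{-2/d}+\lambda_{\boldsymbol\alpha}^{2/d}$.

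## 5 Lower bounds

We now show that every term of $R_0+R_1(t)$ is necessary. In this section, the weights are uniform, $K=N+1\ge2$, $n_i=n\ge3$ and $\eta\le1/10$. We write $e_1$ for the first basis vector and $E^\zeta$ for the closed $\zeta$-neighborhood of a set $E$.

**Lemma 3** *Let $\Pi_0,\Pi_1$ be priors on $(f_1,\dots,f_K)$.*

1. *Suppose that $\Pi_0(\lambda_{\boldsymbol\alpha}\le t_0)\ge0.9$, that $\Pi_1(\lambda_{\boldsymbol\alpha}\ge t_1)\ge0.8$, and that the two induced laws of the data are within $0.2$ in total variation. Then every certificate satisfies $\sup_{\lambda_{\boldsymbol\alpha}\le t_0}\mathbb E(U-\lambda_{\boldsymbol\alpha})_+\ge0.4(t_1-t_0)$.*
2. *Suppose that under $\Pi_1$ there are random finite sets $E_{ij}$, $i\ne j$, with $\mathbb Ef_j(E_{ij}^\zeta)\le1/160$. Suppose also that the average of $f_i(E_{ij})$ over pairs is at least $1/8$ with probability at least $0.9$. Then $\Pi_1(\lambda_{\boldsymbol\alpha}\ge\zeta^2/64)\ge0.8$.*

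*Proof* For the first claim, the event $\{U\ge t_1\}$ has probability at least $0.7$ under $\Pi_1$, hence at least $0.5$ under $\Pi_0$. Its intersection with $\{\lambda_{\boldsymbol\alpha}\le t_0\}$ has probability at least $0.4$ under $\Pi_0$.

For the second claim, note that $W_2^2(f_i,f_j)\ge\zeta^2\big(f_i(E_{ij})-f_j(E_{ij}^\zeta)\big)$. By Markov's inequality, the average of $f_j(E_{ij}^\zeta)$ is at most $1/16$ with probability at least $0.9$. By (2), $\lambda_{\boldsymbol\alpha}$ is at least a quarter of the average of $W_2^2(f_i,f_j)$ over $i\ne j$. □

### 5.1 Identical domains

The second construction below hides collisions between light atoms among collisions between heavy ones. This principle comes from closeness testing (Batu et al. 2013; Chan et al. 2014). We implement it with a Dirichlet process, which lets us keep the sample sizes fixed for all $K$ and $n$.

**Theorem 4** *For every $d\ge1$, every certificate satisfies $\sup_{\lambda_{\boldsymbol\alpha}=0}\mathbb EU_+\gtrsim R_0$.*

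*Proof* *The term $K^{-1/4}n^{-1/2}$.* Let $f_i=(\frac12-\theta_i)\delta_0+(\frac12+\theta_i)\delta_{e_1}$. Under $\Pi_0$, all $\theta_i$ vanish. Under $\Pi_1$, we form $\lfloor K/2\rfloor$ pairs of domains and give each pair the values $\pm(\epsilon,-\epsilon)$, with independent fair signs. An unpaired domain has $\theta_i=0$.

Since $W_2^2(f_i,f_j)=|\theta_i-\theta_j|$, inequality (2) gives $\lambda_{\boldsymbol\alpha}\ge2\epsilon/9$ under $\Pi_1$. The $\chi^2$ divergence between the laws of the data satisfies

$$1+\chi^2\le\cosh(8n\epsilon^2)^{K/2}\le\exp(16Kn^2\epsilon^4).$$

Lemma 3 therefore applies with $\epsilon=cK^{-1/4}n^{-1/2}$.

*The term $K^{-2/d}n^{-3/d}$.* Let $G=8Kn$, $b=\lceil C\sqrt n\rceil$ and $\ell=\frac12(Gb)^{-1/d}$. We divide the total mass into $G$ equal groups, shared by all domains. In each group, half of the mass is divided equally among $b$ *light* items. The other half is divided among countably many *heavy* items, according to the weights of a Dirichlet process with concentration one. These weights are independent across groups.

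Every item has an independent mark $Y$, uniform on $[0,\frac12]^d$. Under $\Pi_0$, every domain splits the mass of each item evenly between $Y$ and $Y+\ell e_1$, so that $\lambda_{\boldsymbol\alpha}=0$. Under $\Pi_1$, heavy items are treated in the same way. Each light item instead carries independent fair bits $\sigma_1,\dots,\sigma_K$, and domain $i$ puts its whole mass at $Y+\sigma_i\ell e_1$.

Condition on the groups from which the observations are drawn; these have the same law under both priors. The *summary* of a group consists of the partition of its observations by item, together with the bit of each observation that indicates whether it is shifted. Summaries of different groups are independent. The data are obtained from them by attaching independent marks, in the same way under both priors.

Consider a group with $r$ observations, among which $q$ pairs come from a common domain. Let $P_0,P_1$ be the two laws of its summary. They can be coupled to agree unless one of these $q$ pairs draws the same light item. Hence $\|P_1-P_0\|_1\le q/b$.

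Next, all $r$ observations are heavy with probability $2^{-r}$. Given this, the formula of Ewens (1972) assigns probability $\prod_l(r_l-1)!/r!\ge1/r!$ to a partition with class sizes $r_l$. The bits are fair, so every summary has $P_0$-probability at least $4^{-r}/r!$. Therefore

$$\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le\frac{q\,r^2\,4^r\,r!}{b^2}.$$

A given pair falls in the group with probability $G^{-2}$. Exactly $l$ other observations join it with probability at most $8^{-l}/l!$. Summing over pairs and groups, the total divergence is at most

$$\frac G{b^2}\cdot\frac{Kn^2}{G^2}\sum_{l\ge0}\frac{8^{-l}}{l!}(l+2)^2\,4^{l+2}\,(l+2)!\lesssim\frac n{b^2}.$$

For $C$ large, Pinsker's inequality bounds the total variation by $0.2$.

It remains to bound $\lambda_{\boldsymbol\alpha}$ from below under $\Pi_1$. Let $E_{ij}$ consist of the locations in domain $i$ of the light items with $\sigma_i\ne\sigma_j$. The average of $f_i(E_{ij})$ over pairs is a mean of $G\ge48$ independent variables in $[0,\frac12]$, each with expectation $\frac14$. By Chebyshev's inequality, it is at least $1/8$ with probability at least $0.9$.

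Let $\zeta<\ell$. An atom of $f_j$ can lie within $\zeta$ of a point of $E_{ij}$ only if the two belong to different items. Their marks are then independent, with bounded densities. Since $|E_{ij}|\le Gb$, we get

$$\mathbb Ef_j(E_{ij}^\zeta)\lesssim Gb\,\zeta^d.\tag{17}$$

Lemma 3 applies with $\zeta=c(Gb)^{-1/d}$, and $\zeta^2\asymp K^{-2/d}n^{-3/d}$. □

For $d\le5$, we have $R_0\asymp K^{-1/4}n^{-1/2}$, so the embedding into dimension five loses nothing. Theorems 3 and 4 thus give the optimal excess at $\lambda_{\boldsymbol\alpha}=0$, up to constants, for all $K$, all $n\ge3$ and all $d\ne8$.

### 5.2 Nearby domains

For the remaining terms we match moments, as is usual in functional estimation (see Wu and Yang 2016). The polynomial dependence of collision patterns on a size parameter is in the spirit of Aaronson and Shi (2004). The quadratically spaced nodes follow Špalek (2008).

An *urn of size $M$* contains $M$ equally likely items, drawn with replacement. If $M=\infty$, every draw gives a new item.

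**Lemma 4** *For integers $L\ge2$ and $b\ge2L^4$, there are laws $\mu_0,\mu_1$ for $M$ with $\mu_0(M<\infty)\le64L^4/b$ and $\mu_1(M\le b)=1$, under which the partition by item of any $r\le L$ draws has the same distribution.*

*Proof* A given partition of $r$ draws into $k$ classes has probability $M^{k-r}\prod_{l<k}(1-l/M)$. This is a polynomial in $1/M$ of degree less than $L$, and the formula remains valid at $1/M=0$. It therefore suffices to match the first $L$ moments of $1/M$.

Let $M_j=\lceil L^4/j^2\rceil$ for $1\le j\le L$. Consider the $L+2$ nodes $0<1/b<1/M_1<\dots<1/M_L$. The divided-difference weights $\kappa(x)=\prod_{x'\ne x}(x-x')^{-1}$ annihilate all polynomials of degree at most $L$, and they alternate in sign. Moreover,

$$\Big|\frac{\kappa(1/M_j)}{\kappa(0)}\Big|=\frac{M_j}{b-M_j}\prod_{l\ne j}\frac{M_j}{|M_j-M_l|}.$$

Without the rounding in $M_j$, the product would equal

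$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$

The numbers $L^4/j^2$ are at least $L^2$ and at least $2L$ apart. Rounding thus multiplies each factor by at most $(1+L^{-2})/(1-\frac1{2L})$, and the product by at most $4$. Consequently,

$$\sum_j\Big|\frac{\kappa(1/M_j)}{\kappa(0)}\Big|\le\frac{16}b\sum_jM_j\le\frac{64L^4}b.$$

Take for $\mu_0$ and $\mu_1$ the normalized positive and negative parts of $\kappa/\kappa(0)$, which have equal masses. The node $0$ belongs to the first and the node $1/b$ to the second, which gives both claims. □

**Theorem 5** *For $d\ge5$ and $0<t\le n^{-2/d}$, every certificate satisfies*

$$\sup_{\lambda_{\boldsymbol\alpha}\le t}\mathbb E(U-\lambda_{\boldsymbol\alpha})_+\gtrsim\frac{R_1(t)}{(\log Kn)^{16/d}}.$$

*Proof* Let $L=\lceil\log_2(5Kn)\rceil$. We use two constructions. In both, urn sizes are drawn independently from $\mu_0$ under $\Pi_0$ and from $\mu_1$ under $\Pi_1$. Each observation selects an urn and then an item, and items carry independent labels that determine their locations.

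In both constructions, the number of draws from an urn is binomial with mean at most one, and these means sum to $Kn$. Hence some urn receives more than $L$ draws with probability at most $Kn/(L+1)!\le0.2$. Outside this event, Lemma 4 shows that the data have the same law under both priors. The total variation condition of Lemma 3 therefore holds.

*Separate urns.* Divide $\Omega$ into $G=\lceil n^{1/d}\rceil^d$ equal cubes. Each domain has its own urn of mass $1/G$ in each cube, with items placed independently and uniformly in that cube. An infinite urn corresponds to the uniform law on the cube.

Under $\Pi_0$, taking $h$ uniform on $\Omega$ gives $\mathbb E\lambda_{\boldsymbol\alpha}\lesssim n^{-2/d}L^4/b$. By Markov's inequality, we may take $t_0=Cn^{-2/d}L^4/b$ in Lemma 3.

Under $\Pi_1$, let $E_{ij}$ be the support of $f_i$, which has at most $Gb$ points. The measure $f_j$ is independent of this set, and its mean is the uniform law. Hence (17) holds, and we may take $t_1=c(nb)^{-2/d}$.

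Put $s=tn^{2/d}$ and $b=\lceil C'L^8/s\rceil$, with $C'$ large. Then $t_0\le\min(t,t_1/2)$, and the worst-case excess is at least

$$c\,L^{-16/d}\big(tn^{2/d-1}\big)^{2/d}.\tag{18}$$

*Shared urns.* Now let $G=8Kn$. If $t>G^{-2/d}$, then $(t/G)^{2/(d+2)}\le t\le(tn^{2/d-1})^{2/d}$, and (18) already proves the theorem. Otherwise, put

$$b=\big\lceil C'L^4(tG^{2/d})^{-d/(d+2)}\big\rceil,\qquad\ell=\tfrac12(Gb)^{-1/d}.$$

All domains share $G$ urns of mass $1/G$. Each item has a mark $Y$ and bits $\sigma_i$, like a light item in Theorem 4, and it is located at $Y+\sigma_i\ell e_1$ in domain $i$. An infinite urn contributes the law of $Y+\sigma_1\ell e_1$ to every domain.

Under $\Pi_0$, two domains differ only through the finite urns, whose items move by at most $\ell$. By Markov's inequality, we may take $t_0=C\ell^2L^4/b$.

Under $\Pi_1$, define $E_{ij}$ as in Theorem 4. The average of $f_i(E_{ij})$ is now a mean of $G$ independent variables in $[0,1]$, each with expectation $\frac12$. It is thus at least $1/8$ with probability at least $0.9$. Inequality (17) holds for the same reason as before, so we may take $t_1=c\ell^2$.

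For $C'$ large, $t_0\le\min(t,t_1/2)$. The worst-case excess is therefore at least $c\ell^2\asymp L^{-8/d}(t/(Kn))^{2/(d+2)}$. Together with (18), this proves the theorem. □

The supremum in Theorem 5 increases with $t$. Hence, for $d\ge7$ and every $t\ge0$, Theorems 3–5 give

$$\inf_U\ \sup_{\lambda_{\boldsymbol\alpha}\le t}\ \mathbb E(U-\lambda_{\boldsymbol\alpha})_+\asymp R_0+R_1\big(\min\{t,n^{-2/d}\}\big)$$

up to powers of $\log(Kn)$, where the infimum is over certificates of level $\eta$. The single certificate of Theorem 3 attains this order for all $t$.

With separate urns, no urn receives more than $n$ draws. Thus (18) also holds with $L=n$, and it is then independent of $K$. This makes precise the suggestion of Redko et al. (2019) that additional sources improve the assessment of adaptability. For $d\ge5$ and fixed $n$ and $t$, the optimal excess tends to zero as $K\to\infty$ if and only if $t=0$.

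## 6 Conclusions and future perspectives

We studied how tightly the adaptability term can be bounded from finite samples. Inequalities that add a remainder to its empirical value cannot pass the order $n^{-2/d}$. A multiscale statistic that pools the domains does pass it when the term is small, which is the case of interest in DA. The resulting inequality needs no regularity assumption. It is optimal up to constants at $\lambda_{\boldsymbol\alpha}=0$ for $d\ne8$, and up to logarithms at all levels for $d\ge7$.

Several questions remain open. We have not determined the optimal dependence on $\lambda_{\boldsymbol\alpha}>0$ for $d\le6$, nor the exact logarithmic factors. Our lower bounds concern uniform weights and equal sample sizes, so a finer analysis of a small target sample with large sources would be useful. Finally, the constants have not been optimized, and the practical behavior of the certificate remains to be evaluated.
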